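# Limits of Learning Structured Patterns from Noisy Sets of Planar Maps

Claude

*Autonomous unpublished manuscript*

*Abstract*—Kawamoto, Suzuki and Shoudai introduced planar map patterns, whose variables are vertex-disjoint faces, and studied how to find a minimal pattern explaining a set of rooted planar maps. We determine how much can be achieved when some of the maps are noise. Suppose that a fixed fraction $\alpha<1$ of the maps share a nontrivial pattern, and let $N$ be the input size. A nontrivial pattern shared by $O(\log N)$ maps can be found in randomized polynomial time. We show that $h(N)\log N$ maps are out of reach for every computable, nondecreasing, unbounded $h$, unless W[2] has randomized fixed-parameter algorithms. Reaching any constant fraction of the maps is NP-hard, so frequent patterns cannot be listed in output-polynomial time unless P = NP. These bounds hold at maximum degree four, whereas at maximum degree three a most frequent nontrivial pattern can be found in polynomial time. Without roots, finding a minimal pattern is NP-hard even without noise.

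*Keywords: Planar Map, Graph Structured Pattern, Frequent Pattern Mining, Noise, Lower Bound*

## 1 Introduction

A *planar map pattern* is a rooted planar map in which some faces, no two with a common vertex, are variables that may be filled with arbitrary maps. Kawamoto et al. [7] proposed these patterns as a description of what a collection of maps has in common. They gave polynomial time algorithms for matching and for the minimal language (MINL) problem, which asks for a minimally generalized pattern explaining *every* map of a sample. They ended by announcing work on generating all *frequent* patterns. That extension matters in practice, since one corrupted map can make the answer to the MINL problem trivial.

Related problems fall on both sides of tractability. Maximal frequent geometric graphs can be listed with polynomial delay [1], and a largest connected overlap of two maps can be computed in polynomial time [6]. On the other hand, maximum common submap problems [11] and many maximal frequent subgraph problems [8] are NP-hard. Those lower bounds concern patterns that must be largest or maximal. We know of no earlier lower bound for planar map patterns.

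In this paper, we ask only for a *nontrivial* pattern, that is, one which specifies at least one inner face. We are promised that a fixed fraction $\alpha<1$ of the maps, say 99%, share such a pattern. An obvious method, in the spirit of random sample consensus [5], draws a few maps and hopes that none is noise. It finds a pattern shared by $O(\log N)$ maps in polynomial time. Our main result is that this order is optimal unless W[2], and hence W[1], has randomized fixed-parameter algorithms. We also show that, unless P = NP, no method generates all frequent patterns in output-polynomial time, and the MINL problem for unrooted maps has no polynomial time algorithm.

All the lower bounds come from one construction. The rule that variables share no vertex acts as an OR gate at a vertex of degree four. From such gates we build maps in which a prescribed monotone formula decides which subsamples have a nontrivial common pattern. To choose the formulas, we use the hashing argument of Marx [9] and gap amplification by random sets, an idea used with dispersers by Umans [12]. For abstract monotone problems, Esmer et al. [4] proved that sampling is optimal when the input is accessible only through an oracle. Our inputs are explicit maps.

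## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$. Logarithms are to base 2, and $\alpha$ is a fixed rational number with $0<\alpha<1$.

**Definition 1** *A* map *is a simple biconnected plane graph with a root vertex on its outer cycle. This cycle is called the* frame. *Two maps are* equivalent *if an orientation-preserving homeomorphism of the plane takes one to the other and root to root.*

**Definition 2** *A* pattern *is a map with a set of* variable *inner faces whose boundaries are pairwise vertex-disjoint. The other inner faces are* constant. *A pattern $P$* matches *a map $M$ if its underlying map is equivalent to a subgraph of $M$ containing the frame, in such a way that every constant face becomes a face of $M$.*

These are the patterns of [7], where a variable is drawn as an extra vertex joined to the boundary of its face. The parts of $M$ inside the variable faces are the maps substituted for the variables. Matching can be tested in polynomial time [7, Lemma 2]. The set of maps matched by $P$ is $L(P)$. Given a set $S$ of maps, the MINL problem asks for $P$ such that $L(P)$ is minimal subject to $S\subseteq L(P)$.

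A pattern is *trivial* if it is a cycle with a variable inner face. Suppose that $P$ matches $M$. A face of $M$ is *fixed* if it is the outer face or the image of a constant face, and *free* otherwise.

**Lemma 1** *(a) A nontrivial pattern has a constant face at some frame edge. (b) If $P$ matches $M$, then no vertex of $M$ has four faces that are, in cyclic order, fixed, free, fixed, free.*

*Proof.* (a) Suppose that every frame edge lies on a variable face. Consecutive frame edges share a vertex, so they lie on the same variable face. This face is bounded by the frame, and the pattern is trivial.

(b) The closed variable faces are disjoint discs, so a vertex lies in at most one of them. The free faces at the vertex are those inside that disc, and they are consecutive. □

A nontrivial pattern $P$ does not match a map consisting of the frame and one sufficiently long inner path, because both inner faces of that map are too long. Thus $L(P)$ is properly contained in the language of the trivial pattern with the same frame. It follows that a solution of the MINL problem is nontrivial exactly when some nontrivial pattern matches all of $S$.

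**Definition 3** *The* support *of a pattern in $S$ is the number of maps of $S$ that it matches. We write $\operatorname{supp}(S)$ for the largest support of a nontrivial pattern.*

Throughout, $m=|S|$ and $N$ is the total number of edges in $S$.

**Frequent Pattern Problem FP($\alpha$)**
**Input:** A set $S$ of maps with $\operatorname{supp}(S)\ge\alpha m$, and a positive integer $k\le\alpha m$.
**Output:** A nontrivial pattern with support at least $k$.

A randomized algorithm for this problem must succeed with probability at least $1/2$.

An instance of HITTING SET consists of a nonempty family $\mathcal H$ of nonempty subsets of $[n]$ and a positive integer $t\le n$. It asks whether some set of at most $t$ elements meets every member of $\mathcal H$. By adding unused elements, we assume that the total size of the members is at most $n$. We use two known results.

- HITTING SET is W[2]-complete with parameter $t$ [3].
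- For every constant $c$, it is NP-hard to distinguish instances with a hitting set of size at most $t$ from instances with none of size at most $ct$ [2].

A *fixed-parameter algorithm* runs in time $f(t)n^{O(1)}$ for a computable $f$. A randomized one may have bounded error.

## 3 A Sampling Algorithm for the Frequent Pattern Problem

We first treat samples without noise. Algorithm MINL of [7], as printed, does not test whether the variable faces that it creates are disjoint. On the maps of Section 4, it removes a common face even when no nontrivial pattern exists. We therefore prove the polynomial bound that we need.

Let $e$ be a frame edge of $M$, and let $f$ be the inner face at $e$. We write $Q(M,e)$ for the union of the frame and the boundary of $f$. Its inner faces other than $f$ are called *holes*.

**Lemma 2** *The holes can be ordered as $H_1,\dots,H_d$ so that only consecutive holes meet, and they meet in at most one vertex. Such a vertex has degree four in $Q(M,e)$.*

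*Proof.* The boundary of $f$ consists of frame edges and internally disjoint paths that meet the frame only at their ends. Each such path bounds one hole, together with an arc of the frame that avoids $e$ and has no inner vertex on $f$. The arcs are edge-disjoint subpaths of the frame minus $e$, and we order them along this path. Two holes can meet only at a common end of their arcs. That vertex has two frame edges and one edge of each of the two paths. □

A pattern *exposes* a vertex if the vertex lies on a variable face. In Fig. 1, $S$ is a list of maps whose frames have equal length and are identified starting from the roots, and $R$ is a set of frame vertices. The list $S_a$ consists of the parts of these maps bounded by $H_a$, rooted at corresponding vertices. The set $R_a$ consists of the vertices of $H_a$ that belong to $R$ or are exposed by an already chosen $P_{a-1}$ or $P_{a+1}$.

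```
Procedure AVOID(S, R);
begin
  if R is empty then return the trivial pattern;
  Let e be a frame edge at a vertex of R;
  return EXTEND(S, R, e)
end;

Procedure EXTEND(S, R, e);
begin
  if the maps Q(M, e), M in S, are not all equivalent then fail;
  Let Q be this map and H_1, ..., H_d its holes;
  if d = 0 then return Q;
  Let H_b be a hole containing the most faces of the first map of S;
  for a := 1 to b-1, and then for a := d downto b+1 do begin
    Let q be the vertex shared by H_a and the next hole towards H_b;
    P_a := AVOID(S_a, R_a ∪ {q});    { omit q if it does not exist }
    if this fails then P_a := AVOID(S_a, R_a);
    if this also fails then fail
  end;
  P_b := AVOID(S_b, R_b);  if this fails then fail;
  return Q with each P_a placed in H_a
end;
```

Figure 1: Procedures AVOID and EXTEND.

**Lemma 3** *EXTEND$(S,R,e)$ runs in polynomial time. It returns a pattern that matches all of $S$, has a constant face at $e$, and exposes no vertex of $R$. It fails only if no such pattern exists.*

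*Proof.* We use induction on the number $\nu$ of inner faces of the first map. A pattern that does not expose a frame vertex has constant faces at both frame edges there. Hence, whenever EXTEND is correct, AVOID finds a pattern matching its list and exposing no vertex of its set, if one exists.

A returned pattern exposes no vertex of $R$. By Lemma 2 and the definition of $R_a$, no vertex is exposed from two holes. So the output has the required properties.

Conversely, let $P^*$ have these properties. It contains $Q$, so the first test succeeds. Let $P_a^*$ be its part in $H_a$. We show, in the order in which the holes are processed, that $P_a$ is found, and that $P_a$ exposes its vertex $q$ only if $P_a^*$ does. A vertex of $R_a\setminus R$ is exposed by an earlier neighbor $P_{a'}$, hence by $P^*_{a'}$, and hence not by $P_a^*$. Thus $P_a^*$ exposes no vertex of $R_a$, and $P_a$ is found. If $P_a^*$ does not expose $q$, then the first call succeeds, and $P_a$ does not expose $q$ either. The same argument shows that $P_b$ is found.

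Let $\nu_a$ be the number of faces of the first map in $H_a$. Then $\sum_a\nu_a=\nu-1$ and $\nu_a\le\nu_b$. By induction, the number of calls of EXTEND is at most
$$1+\nu_b^2+2\sum_{a\ne b}\nu_a^2\le 1+\Big(\sum_a\nu_a\Big)^2\le\nu^2 .$$
Each call does polynomial work apart from its recursive calls. □

**Theorem 1**

1. *A nontrivial pattern matching all of $S$ can be found in polynomial time, if one exists.*
2. *FP($\alpha$) has a randomized algorithm running in time $(3/\alpha)^kN^{O(1)}$. This is polynomial for $k=O(\log N)$.*
3. *If all maps have maximum degree at most three, then a nontrivial pattern with support $\operatorname{supp}(S)$ can be found in polynomial time.*

*Proof.* (1) If the frame lengths differ, no pattern exists. Otherwise, by Lemmas 1(a) and 3, it suffices to call EXTEND$(S,\emptyset,e)$ for every frame edge $e$.

(2) Let a nontrivial pattern match $K\ge\alpha m$ maps. A uniformly random set of $k$ maps lies among them with probability
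$$\binom Kk\Big/\binom mk\ge\frac{(K/k)^k}{(3m/k)^k}\ge(\alpha/3)^k .$$
Apply (1) to $\lceil(3/\alpha)^k\rceil$ independent random sets.

(3) Let a nontrivial pattern match $S'\subseteq S$, with a constant face at the frame edge $e$. The maps $Q(M,e)$ for $M\in S'$ are equivalent, and their holes are disjoint by Lemma 2. Making every hole a variable gives a nontrivial pattern that matches $S'$. There are at most $N$ candidates $Q(M,e)$ over all $M\in S$ and all $e$, and we compute the support of each. □

## 4 Planar Maps That Evaluate a Monotone Formula

**Definition 4** *A* test formula *over $[m]$ is a formula with binary connectives $\wedge$ and $\vee$ whose leaves are labeled by subsets of $[m]$. On a nonempty set $I\subseteq[m]$, a leaf with label $J$ is true if $I\cap J=\emptyset$. The value of the formula $\Phi$ is written $\Phi(I)$.*

The labels $\emptyset$ and $[m]$ serve as the constants true and false. Let $\Phi$ have $s$ leaves. We rewrite $A\wedge B$ as $(A\vee[m])\wedge(B\vee[m])$, and $A\vee B$ as $(A\vee B)\wedge(\emptyset\vee\emptyset)$. This gives a tree with $O(s)$ nodes in which every internal node $\tau$ has four children and computes
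$$(\tau_1\vee\tau_2)\wedge(\tau_3\vee\tau_4).$$
We may assume that the root $\rho$ is internal. We also use a second copy of the tree, with root $\rho'$, and we regard each of $\rho,\rho'$ as the parent of the other.

**The skeleton.** Start with a frame $v_0v_1v_2v_3$, in clockwise order and rooted at $v_0$. Inside it, draw a path
$$v_0\,x_1\cdots x_6\,x_6'\cdots x_1'\,v_2 .$$
Name the inner face containing $v_1$ as $F(\rho)$, and the other as $F(\rho')$. The *spine* of $\rho$ is $x_1\cdots x_6$, and the spine of $\rho'$ is $x_1'\cdots x_6'$.

To *attach* a node $\sigma$ to an edge inside a face $F$, draw in $F$ a new path joining the ends of that edge. The edge is the *base* of $\sigma$. The face between the base and the new path is named $F(\sigma)$, and the rest of $F$ keeps its name. If $\sigma$ is a leaf, its path has two inner vertices. Otherwise its path has six inner vertices, which form its spine.

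For every internal node $\tau$, from the root downwards, write its spine as $x_1\cdots x_6$. Attach its children $\tau_1,\tau_2,\tau_3,\tau_4$ inside $F(\tau)$ to the edges $x_1x_2$, $x_2x_3$, $x_4x_5$, $x_5x_6$, respectively (Fig. 2). Also attach an extra leaf $\gamma$, with label $[m]$, to $v_1v_2$ inside $F(\rho)$. We call it a *guard*.

Do the same on the side of $\rho'$, with a guard $\gamma'$ on $v_3v_0$, so that the drawing is invariant under a half-turn. The resulting map $C$ is the *skeleton*.

```
                              F(τ)
      .-------.   .-------.         .-------.   .-------.
     /  F(τ1)  \ /  F(τ2)  \       /  F(τ3)  \ /  F(τ4)  \
 --x1----------x2----------x3----x4----------x5----------x6--
                              F(π)
```

Figure 2: The spine of an internal node $\tau$ with parent $\pi$.

**The maps.** For $i,i'\in[m]$, we obtain $M(i,i')$ from $C$ as follows. Let $\lambda$ be a leaf on the side of $\rho$, possibly the guard, and let $J$ be its label. Inside $F(\lambda)$, join the two inner vertices of its path by a new path, called a *tag*. The tag has length $3$ if $i\notin J$ and length $2i+3$ if $i\in J$. The part containing the base keeps the name $F(\lambda)$, so this face has length $6$ or $2i+6$. On the side of $\rho'$, do the same with $i'$ in place of $i$.

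Each map has $O(sm)$ edges and maximum degree four. It has treewidth two, since it arises from three internally disjoint $v_0$–$v_2$ paths by repeatedly adding a path between adjacent vertices. The vertices of degree four have the following faces, in cyclic order.

| Vertex | Faces |
|---|---|
| $v_2$ | outer, $F(\gamma)$, $F(\rho)$, $F(\rho')$ |
| $v_0$ | outer, $F(\gamma')$, $F(\rho')$, $F(\rho)$ |
| $x_2$ on the spine of $\tau$ | $F(\pi)$, $F(\tau_1)$, $F(\tau)$, $F(\tau_2)$ |
| $x_5$ on the spine of $\tau$ | $F(\pi)$, $F(\tau_3)$, $F(\tau)$, $F(\tau_4)$ |

Here $\pi$ is the parent of $\tau$.

In the next two lemmas, $S$ is a set of maps $M(i,i')$ whose first indices form a set $I$ and whose second indices form a set $I'$, with $|I|,|I'|\ge2$. Nodes on the side of $\rho$ are evaluated on $I$, and the others on $I'$. By the choice of the tags, a leaf $\lambda$ is true if and only if $F(\lambda)$ has the same length in all maps of $S$.

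**Lemma 4** *If $\Phi(I)$ and $\Phi(I')$ are true, then a nontrivial pattern matches all of $S$.*

*Proof.* Call $\rho$ and $\rho'$ *kept*, and recursively call every true child of a kept node kept. Call the two guards and all false children of kept nodes *cut*.

Take a map of $S$. For every cut node, erase everything inside the cycle formed by its path and its base, and make this cycle a variable face. All remaining tags belong to true leaves and have length 3. Hence the result $P$ is the same for every map of $S$, and $F(\rho)$ is a constant face of $P$.

It remains to check disjointness. The base of a cut node lies on the frame or on the spine of a kept node. Thus the inner vertices of the path of a cut node lie on no other variable face, and two variable faces can meet only if their bases meet. This happens only for a pair $\tau_1,\tau_2$ or $\tau_3,\tau_4$ of children of a kept node $\tau$. Since $\tau$ is true, the two members of such a pair are not both cut. □

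**Lemma 5** *If a nontrivial pattern $P$ matches all of $S$, then $\Phi(I)$ and $\Phi(I')$ are true.*

*Proof.* Choose an embedding of $P$ in each map of $S$. Call an edge of $C$ *aligned* if all the embeddings send one and the same edge of $P$ to it, in the same direction. The frame edges are aligned. Choose one map $M\in S$. The words fixed and free will refer to $M$.

Suppose that $F(\sigma)$ is fixed and has an aligned edge. Then the face of $P$ on the corresponding side of that edge is constant, and every embedding sends it onto the face named $F(\sigma)$. This has two consequences.

- (i) If $\sigma$ is a leaf, then $F(\sigma)$ has the same length in all maps, so $\sigma$ is true.
- (ii) If $\sigma$ is internal, then $F(\sigma)$ is bounded by the same cycle of $C$ in all maps. Walking around this cycle from the aligned edge shows that all its edges are aligned.

The guards are false and their faces contain frame edges. So $F(\gamma)$ and $F(\gamma')$ are free by (i). By Lemma 1(a), one of $F(\rho)$ and $F(\rho')$ is fixed. If $F(\rho)$ is fixed, then Lemma 1(b) at $v_2$ shows that $F(\rho')$ is fixed. The converse follows at $v_0$. Thus both are fixed, and both have an aligned edge.

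We now prove the following by induction on the height of an internal node $\tau$ with parent $\pi$: if $F(\tau)$ and $F(\pi)$ are fixed and $F(\tau)$ has an aligned edge, then $\tau$ is true.

By Lemma 1(b) at $x_2$, the face $F(\sigma)$ is fixed for some $\sigma\in\{\tau_1,\tau_2\}$. The first edge of the path of $\sigma$ lies on both $F(\sigma)$ and $F(\tau)$, so it is aligned by (ii). Hence $\sigma$ is true, by (i) if it is a leaf and by induction otherwise. The same argument at $x_5$ shows that $\tau_3$ or $\tau_4$ is true. Thus $\tau$ is true.

Applying this to $\rho$ and $\rho'$ proves the lemma. □

Put $M_i=M(i,i)$. From Lemmas 4 and 5, we obtain the following theorem.

**Theorem 2** *Given a test formula $\Phi$ over $[m]$ with $s$ leaves, one can construct in polynomial time distinct maps $M_1,\dots,M_m$ with the following property. For every $I\subseteq[m]$ with $|I|\ge2$, the maps $M_i$, $i\in I$, have a nontrivial common pattern if and only if $\Phi(I)$ is true. Each map has $O(sm)$ edges, maximum degree four, treewidth two, and a frame of length four.*

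## 5 Lower Bounds for the Frequent Pattern Problem

All hard inputs in this section come from Theorem 2, so they have maximum degree four, treewidth two, and frames of length four.

Let $(\mathcal H,t)$ be an instance of HITTING SET. Given sets $A_1,\dots,A_m\subseteq[n]$, define
$$J_v=\{i: v\in A_i\},\qquad U_I=[n]\setminus\bigcup_{i\in I}A_i .$$
A leaf with label $J_v$ is true on $I$ exactly when $v\in U_I$. For $W\subseteq[n]$, let
$$\Psi_W=\bigwedge_{E\in\mathcal H}\ \bigvee_{v\in E\cap W}J_v ,$$
where an empty disjunction is the leaf $[m]$. This formula has at most $n$ leaves, and
$$\Psi_W(I)\text{ is true}\iff U_I\cap W\text{ is a hitting set.}\tag{1}$$

**Lemma 6** *There is a randomized algorithm which, given $(\mathcal H,t)$ with $n$ larger than a computable function of $t$, constructs in time polynomial in $n$ a set $S$ of $m=n^2$ maps and an integer $k=O(t\log n)$ with $k\le\alpha m$, such that the following hold.*

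1. *If a hitting set of size at most $t$ exists, then $\operatorname{supp}(S)\ge\alpha m$ with probability at least $3/4$.*
2. *Otherwise, $\operatorname{supp}(S)<k$ with probability at least $1-1/n$.*

*The constant in the bound on $k$ depends only on $\alpha$.*

*Proof.* Let $\delta$ be a power of $1/2$ with $(1-\alpha)/(8t)\le\delta\le(1-\alpha)/(4t)$. Put
$$k=2\lceil\log n\rceil/\delta,\qquad B=\big(4k^2\lceil\log n\rceil\big)^2 .$$
For $n$ large in terms of $t$, we have $2\le k\le\alpha m$ and $B^{t+1}\le n$. Put each $v\in[n]$ into each $A_i$ independently with probability $\delta$.

For a prime $p$ and a set $T$ of residues modulo $p$, let $W(p,T)$ be the set of elements of $[n]$ whose residue lies in $T$. Following the hashing argument of [9], define
$$\Phi=\bigwedge_{p\le B}\ \bigvee_{1\le|T|\le t}\Psi_{W(p,T)} ,$$
where $p$ ranges over primes. This formula has at most $B^{t+1}n\le n^2$ leaves. Let $S$ be the set of maps given by Theorem 2.

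Suppose that $X$ is a hitting set of size at most $t$, and let $I=\{i:A_i\cap X=\emptyset\}$. The expectation of $m-|I|$ is at most $\delta tm\le(1-\alpha)m/4$. By Markov's inequality, $|I|\ge\alpha m$ with probability at least $3/4$. For each $p$, let $T$ be the set of residues of $X$. Then $X\subseteq U_I\cap W(p,T)$, so $\Phi(I)$ is true by (1). This proves the first assertion.

For the second, note that $(1-\delta)^k\le n^{-2}$. The probability that some $k$ of the sets $A_i$ all avoid the same $2k+1$ elements is therefore at most
$$m^k\,n^{2k+1}\,n^{-2(2k+1)}=1/n .$$
Suppose that this does not happen, and let $|I|\ge k$. Then $|U_I|\le2k$. The product of the positive differences between elements of $U_I$ is at most $n^{2k^2}$, so it has at most $2k^2\log n$ prime divisors. The $j$-th prime is at most $j^2$ for $j\ge2$. Hence some prime $p\le B$ divides none of these differences.

For this $p$, every set $U_I\cap W(p,T)$ has at most $t$ elements. If there is no hitting set of size at most $t$, then $\Phi(I)$ is false by (1). Theorem 2 now gives $\operatorname{supp}(S)<k$. □

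From Lemma 6, we obtain our main result, which shows that the logarithm in Theorem 1(2) is optimal.

**Theorem 3** *Let $0<\alpha<1$, and let $h$ be computable, nondecreasing and unbounded. Suppose that FP($\alpha$), restricted to inputs with $k\le h(N)\log N$, has a randomized polynomial time algorithm. Then every problem in W[2] has a randomized fixed-parameter algorithm.*

*Proof.* We solve HITTING SET. If $n$ is below a suitable computable function of $t$, we use exhaustive search. Otherwise $n\ge8$, Lemma 6 applies, and its integer $k$ satisfies $k\le h(n)\log n\le h(N)\log N$.

Run the assumed algorithm on $(S,k)$, stopping it at its polynomial time bound. Accept if it outputs a nontrivial pattern with support at least $k$, which can be checked in polynomial time. A yes-instance is accepted with probability at least $3/8$, and a no-instance with probability at most $1/8$. Independent repetitions give bounded error. □

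One should not expect NP-hardness when $k$ is polylogarithmic, since Theorem 1(2) would then put NP in randomized quasi-polynomial time. For linear $k$, NP-hardness does hold.

**Theorem 4** *For all rationals $0<\beta\le\alpha<1$, it is NP-hard to distinguish $\operatorname{supp}(S)\ge\alpha m$ from $\operatorname{supp}(S)<\beta m$.*

*Proof.* We reduce from the gap version of HITTING SET with $c=2/((1-\alpha)\beta)$. Choose the least prime $q\ge\max\{n,\ t/(1-\alpha),\ 2/\beta\}$. Put $r=\lfloor(1-\alpha)q/t\rfloor$ and $\delta=r/q$, so that
$$(1-\alpha)/(2t)\le\delta\le(1-\alpha)/t .$$
Let $m=q^2$, and identify each index $i$ with a pair $(a,b)$ of residues modulo $q$. Define
$$A_i=\{v\in[n]:(av+b)\bmod q<r\}.$$
For a uniformly random $i$, the events $v\in A_i$ are pairwise independent and have probability $\delta$. Apply Theorem 2 to $\Psi_{[n]}$, and note that $\beta m\ge2$.

If $X$ is a hitting set of size at most $t$, then $I=\{i:A_i\cap X=\emptyset\}$ has size at least $(1-\delta t)m\ge\alpha m$. By (1), it satisfies the formula.

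Suppose instead that every hitting set has more than $ct$ elements, and let $I$ satisfy the formula. Then $|U_I|>ct$, and $A_i\cap U_I=\emptyset$ for every $i\in I$. For a random $i$, the variable $|A_i\cap U_I|$ has mean $\delta|U_I|$ and variance at most its mean. Chebyshev's inequality gives
$$\frac{|I|}{m}\le\frac1{\delta|U_I|}<\frac2{(1-\alpha)c}=\beta .\qquad\square$$

**Corollary 1** *Fix $0<\alpha<1$. Unless P = NP, the patterns with support at least $\alpha m$ cannot be listed in time polynomial in the sizes of the input and the output.*

*Proof.* Take $\beta=\alpha$ in Theorem 4. On a no-instance, the list consists of the trivial pattern alone. Run the listing algorithm for the time allowed for that output, and answer no exactly when it halts with that output. □

By Theorem 1(1), a nontrivial pattern matching all but $t$ maps can be found in time $m^tN^{O(1)}$, if one exists. The exponent must grow with $t$ unless FPT = W[2].

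**Corollary 2** *Deciding whether $\operatorname{supp}(S)\ge m-t$ is W[2]-hard with parameter $t$.*

*Proof.* Add unused elements so that $n\ge t+2$. Take $m=n$ and $A_i=\{i\}$, and apply Theorem 2 to $\Psi_{[n]}$. By (1), the formula is true on $I$ exactly when $[n]\setminus I$ is a hitting set. □

## 6 Hardness of the Minimal Language Problem for Unrooted Maps

An *unrooted map* has an outer face and an orientation, but no root. A pattern matches it if it does so for some choice of root on the frame. Matching remains polynomial, since all roots can be tried. As in Section 2, solving the MINL problem decides whether a nontrivial common pattern exists.

**Theorem 5** *The MINL problem for unrooted maps is NP-hard, even for maximum degree four, treewidth two, and frames of length four.*

*Proof.* We reduce from NOT-ALL-EQUAL 3-SAT, which is NP-complete [10]. It asks for an assignment under which every clause has both a true and a false literal.

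Let there be $n\ge2$ variables, and number the two literals of the $j$-th variable $2j-1$ and $2j$. Form a test formula $\Phi$ over $[2n]$ by replacing each literal $\ell$ in the given conjunction of clauses with the leaf $\{\ell\}$. Let $S$ consist of the maps $M(2j-1,2j)$, $j\in[n]$, with their roots forgotten.

Rooting $M(i,i')$ at $v_2$ gives $M(i',i)$. Thus a choice of roots in $\{v_0,v_2\}$ amounts to an assignment: the first indices form the set $I$ of true literals, and the second indices form its complement $I'$. By Lemmas 4 and 5, the rooted maps have a nontrivial common pattern exactly when every clause has a literal outside $I$ and a literal outside $I'$. This is the required condition on the assignment.

It remains to show that other choices of roots do not help. The faces of the guards have even length. The face $F(\rho)$ is bounded by $v_0v_1$, the three edges of the path of $\gamma$, and the 13-edge middle path with four edges replaced by paths of length 3 or 7. So it has odd length, and the same holds for $F(\rho')$.

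Let a nontrivial pattern match all of $S$. By Lemma 1(a), it has a constant face at a frame edge. The parity of the length of this face forces the roots to lie all in $\{v_0,v_2\}$ or all in $\{v_1,v_3\}$. In the latter case, moving the root of the pattern one step along its frame gives the former case. □

## 7 Conclusions

We showed that the disjointness of variables lets planar maps of maximum degree four evaluate arbitrary monotone formulas. Consequently, when a fixed fraction $\alpha<1$ of the maps share a nontrivial pattern, randomized polynomial time guarantees support of order $\log N$ and no computably larger order, unless W[2] has randomized fixed-parameter algorithms. Unless P = NP, frequent patterns cannot be generated in output-polynomial time, and roots cannot be dropped from the MINL problem. Our hard instances have many separating pairs of vertices, and it remains open whether the lower bounds hold for 3-connected maps. We also do not know a deterministic version of Lemma 6.
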